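\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf Drifting Away from the Optimum: Consensus--Projection\\ Dynamics when the Convex Sets Do Not Intersect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Johansson and Hong proved that a consensus--projection flow computes a common point of $N$ convex sets in $\R^m$. They conjectured that, when there is no common point, the agents still end up within a bounded distance of the optimal set. We settle this conjecture for the sum of squared distances, assuming that it has a minimizer and that the network is uniformly jointly strongly connected, with a dwell time and bounded weights. The conjecture is true if $N=2$ or $m\le2$, and false for every other $N$ and $m$. The distance to the optimal set is always $o(\sqrt t)$, and for each $\alpha<1/2$ there are three sets in $\R^3$ for which it is not $O(t^\alpha)$ from any initial state. For $N,m\ge3$, such sets exist on every constant network outside two explicit families, and on these two families the flow solves the least-squares problem exactly. The only exception with symmetric weights is the complete graph with equal weights. For switching networks, the distance is bounded in terms of the $L^2$ norm of a scalar function of the network, and for $N\ge3$, $m\ge4$ we prove a nearly matching lower bound in terms of its $L^r$ norms, $r>2$.
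\end{abstract}

{\bf Keywords:} Multi-agent systems, Optimal consensus, Inconsistent convex feasibility, Least squares, Lower bounds

\section{Introduction}

Finding a point in the intersection of several convex sets is a basic task for a multi-agent network in which each node knows one of the sets. The usual algorithms combine local averaging with local projection \cite{nop}. Shi, Johansson and Hong \cite{sjh} studied a continuous-time flow in which the two terms are added. They proved that it reaches a consensus in the intersection under uniform joint strong connectivity. Their assumptions on the network were later relaxed in \cite{pc}.

Sets built from noisy data often have no common point, and one then looks for a minimizer of the sum of squared distances. Remark 3.9 of \cite{sjh} conjectures that the flow degrades gracefully in this case. Under the same connectivity, the distance from every agent to the optimal set should be ultimately bounded by a constant independent of the initial state.

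Several later results point in this direction. With a vanishing projection gain, the least-squares problem can be solved under additional assumptions on the sets and the graph \cite{lhw}. A large coupling gain or a small constant step gives approximate optimality for linear equations \cite{sah} and under coercivity or strong convexity conditions \cite{spj,yly}. Arbitrary products of projections onto finitely many affine subspaces of $\R^m$ have bounded orbits \cite{mesh}; see \cite{bt} for a recent extension.

The known negative results concern exact optimality or convergence. The projected subgradient method can fail to reach an optimum over unbalanced switching graphs \cite{lclh}. Cyclic projections behave well for two sets \cite{cg}, but for three sets their limit cycles have no variational characterization \cite{bcc}. Such cycles may fail to exist although a least-squares point exists \cite{dp,bcc2}, and under-relaxed cycles may fail to converge as the relaxation vanishes \cite{crw}. These examples are the closest in spirit to ours. They do not decide the conjecture, which allows a bounded error and even allows the agents to run to infinity alongside an unbounded optimal set.

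The goal of this paper is to determine how far the theorem of \cite{sjh} extends to sets without a common point. We show that the conjecture holds for two agents and in the plane, and that it fails for three agents in $\R^3$. The failure is as large as possible on the scale of powers: the distance to the optimal set is always $o(\sqrt t)$, but need not be $O(t^\alpha)$ for any given $\alpha<1/2$. It requires no special network. It occurs on every constant symmetric network except the complete graph with equal weights, whatever the coupling gain. It also occurs on every uniformly jointly strongly connected network in which no agent ever hears all the others at once. Both the upper and the lower bounds are expressed through one scalar function, which we call the bias of the network.

Section 2 collects preliminaries. Section 3 formulates the problem and states the results. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes and lists the cases that remain open.

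\section{Preliminaries}

In this section we fix notation from graph theory and convex analysis \cite{rock}.

A switching digraph $\mathcal G_{\sigma(t)}$, $t\ge0$, has node set $\{1,\dots,N\}$, $N\ge2$, and a piecewise constant arc set without loops. Node $j$ is a {\it neighbor} of $i$ at time $t$ if the arc $(j,i)$ is present. The digraph is {\it uniformly jointly strongly connected} (UJSC) if, for some $T>0$, the arcs that occur in each interval $[t,t+T)$ form a strongly connected digraph.

For a nonempty closed convex set $X\subseteq\R^m$, let $P_X$ be the projector onto $X$ and $|y|_X=|y-P_X(y)|$. The projector is nonexpansive, $\nabla|y|_X^2=2(y-P_X(y))$, and
\begin{equation}\label{vi}
\langle P_X(y)-y,\;y'-P_X(y)\rangle\ge0\qquad\text{for all }y'\in X.
\end{equation}
For a tuple $y=(y_1,\dots,y_N)$ of vectors we write $|y|=\max_i|y_i|$ and $\diam y=\max_{i,j}|y_i-y_j|$. Matrices of size $N\times N$ act on such tuples through the index $i$. The norm of $L^r[0,t]$ is denoted $\|\cdot\|_{r,t}$. The letters $C$ and $c$ stand for positive constants that do not depend on time and may change from line to line.

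Let $X_1,\dots,X_N$ be nonempty closed convex sets, and let $X_*$ be the set of minimizers of
\begin{equation}\label{F}
F(y)=\frac12\sum_{i=1}^N|y|_{X_i}^2 .
\end{equation}
The following facts are elementary, and part (i) is classical.

\begin{lem}\label{geo}
Suppose $0\in X_*$. Put $p_i=P_{X_i}(0)$, $V=\operatorname{span}\{p_1,\dots,p_N\}$ and
$$S_r=\{y:\ |y+p_i|_{X_i}\le r\text{ for all }i\},\qquad r\ge0.$$

(i) $\sum_ip_i=0$ and $X_*=S_0\subseteq V^\perp$. For $y\in X_*$, $P_{X_i}(y)=y+p_i$.

(ii) $|P_V(y)|\le C\max_j\langle p_j,-y\rangle$ for all $y\in\R^m$.

(iii) If $y_n\in S_r$, $|y_n|\to\infty$ and $y_n/|y_n|\to e$, then $se\in X_*$ for all $s\ge0$. Consequently $|y|_{X_*}=o(|y|)$ as $|y|\to\infty$ within $S_r$.
\end{lem}
\pf (i) We have $\sum_ip_i=-\nabla F(0)=0$, and (\ref{vi}) gives
\begin{equation}\label{half}
\langle p_i,y'-p_i\rangle\ge0\qquad\text{for }y'\in X_i.
\end{equation}
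Expanding $|P_{X_i}(y)-y|^2$ around $p_i$ and using these two facts yields
$$F(y)\ge F(0)+\frac12\sum_i|P_{X_i}(y)-p_i-y|^2.$$
So $y\in X_*$ implies $P_{X_i}(y)=y+p_i$ and $y\in S_0$. Conversely, $y\in S_0$ implies $F(y)\le F(0)$. For such $y$ the numbers $\langle p_i,y\rangle$ are nonnegative by (\ref{half}) and sum to zero, so $y\in V^\perp$.

(ii) The maximum depends only on $P_V(y)$ and is continuous and positively homogeneous. It is positive on $V\setminus\{0\}$ because $\sum_jp_j=0$.

(iii) Choose $y_n'\in X_i$ within $r$ of $y_n+p_i$. For large $n$ the point $p_i+s(y_n'-p_i)/|y_n|$ lies in $X_i$, and it tends to $p_i+se$. Thus $se\in S_0$. Then $|y_n|_{X_*}\le\big|y_n-|y_n|e\big|=o(|y_n|)$, and the last claim follows by compactness of the sphere. \eop

\section{Problem Formulation and Main Results}

In this section we describe the system, define the bias of a network, and state the results.

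\subsection{Multi-agent Model}

Agent $i$ has state $x_i\in\R^m$ and observes the set $X_i$. The flow of \cite{sjh} is
\begin{equation}\label{flow}
\dot x_i=\sum_{j\ne i}a_{ij}(t)(x_j-x_i)+P_{X_i}(x_i)-x_i,\qquad i=1,\dots,N,
\end{equation}
where $a_{ij}$ is piecewise continuous and vanishes unless $j$ is a neighbor of $i$. The following assumptions are in force throughout.

\medskip
\noindent{\bf A1} {\it (Dwell Time)} The graph is constant on consecutive intervals of length at least $\tau_D>0$.

\noindent{\bf A2} {\it (Weights)} $0<a_*\le a_{ij}(t)\le a^*$ whenever $j$ is a neighbor of $i$.

\noindent{\bf A3} {\it (Connectivity)} $\mathcal G_{\sigma(t)}$ is UJSC.

\noindent{\bf A4} {\it (Solvability)} The sets $X_i$ are nonempty, closed and convex, and $X_*\neq\emptyset$.
\medskip

A {\it network} is a family of weights satisfying A1--A3. Its Laplacian $L(t)$ has entries $L_{ij}=-a_{ij}$ for $j\neq i$ and $L_{ii}=\sum_{j\ne i}a_{ij}$. The right side of (\ref{flow}) is globally Lipschitz in $x$, so solutions are unique and exist for all $t\ge0$. Put
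$$d(t)=\max_i|x_i(t)|_{X_*},\qquad \Delta=\max_i|y|_{X_i}\quad(y\in X_*).$$
By Lemma \ref{geo}, $\Delta$ does not depend on $y$. It vanishes exactly when the sets have a common point.

\begin{defn}
System (\ref{flow}) achieves {\it suboptimal convergence} if there is a constant $B$ such that $\limsup_{t\to\infty}d(t)\le B$ for every initial state.
\end{defn}

The conjecture of \cite[Remark 3.9]{sjh} is that suboptimal convergence always holds.

\begin{remark}
The conjecture is stated for a sum of objectives whose sets of minimizers are the $X_i$. We take the objectives $\frac12|\cdot|_{X_i}^2$, whose negative gradients are the projection terms in (\ref{flow}). A counterexample for this choice refutes the general statement. Our positive results concern this choice only.
\end{remark}

\subsection{Network Bias}

Let $M(t)$ be the $N\times N$ matrix defined by
\begin{equation}\label{M}
\dot M=-(L(t)+I)M+I,\qquad M(0)=I.
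\end{equation}
It is row-stochastic and Lipschitz in $t$. If every $X_j$ is a single point and each agent starts at its own point, then $M_{ij}(t)$ is the weight of the $j$th point in $x_i(t)$.

\begin{defn}
The {\it bias} of the network is
$$\beta(t)=\max_i\ \max_{j,k\ne i}\ \big(M_{ij}(t)-M_{ik}(t)\big)\in[0,1].$$
For $\varepsilon>0$, $\Lambda_\varepsilon(t)$ denotes the measure of $\{s\in[0,t]:\beta(s)\ge\varepsilon\}$.
\end{defn}

The bias measures how unequally an agent weighs the data of the other agents. It does not depend on the sets, and it is identically zero when $N=2$.

\subsection{Main Results}

The first theorem bounds the distance to the optimal set.

\begin{thm}\label{up}
Every solution of (\ref{flow}) satisfies
$$d(t)=O\big(1+\|\beta\|_{2,t}\big)\qquad\text{and}\qquad d(t)=o(\sqrt t).$$
If $\beta\in L^2[0,\infty)$ or $\Delta=0$, then suboptimal convergence holds with $B=\Delta$, and $\frac1N\sum_iP_{X_i}(x_i(t))$ converges to a point of $X_*$.
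\end{thm}

The second gives cases in which the conjecture holds on every network.

\begin{thm}\label{true}
Suboptimal convergence holds if $N=2$, or $m\le2$, or $X_*$ is bounded, or all $X_i$ are polyhedra.
\end{thm}

Our main result is the following lower bound. It applies to each given network.

\begin{thm}\label{low}
Fix a network with $N\ge3$.

(i) Let $m\ge3$ and suppose $\Lambda_\varepsilon(t)\to\infty$ for some $\varepsilon>0$. For every $\alpha\in(0,1/2)$ there are closed convex sets $X_i\subseteq\R^m$, with $X_*$ a ray, such that every solution satisfies
$$\limsup_{t\to\infty}\ d(t)/\Lambda_\varepsilon(t)^{\alpha}=\infty.$$

(ii) Let $m\ge4$ and suppose $\beta\notin L^r[0,\infty)$ for some $r\in(2,\infty)$. For every $\theta\in(0,1)$ there are closed convex sets $X_i\subseteq\R^m$, with $X_*$ a ray, such that every solution satisfies
$$\limsup_{t\to\infty}\ d(t)/\|\beta\|_{r,t}^{\theta}=\infty.$$
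\end{thm}

Since $\beta$ is Lipschitz, the hypothesis of (i) just says that $\beta(t)$ does not tend to zero. To translate these results into conditions on the weights, we use two more terms.

\begin{defn}
(i) A network has {\it full drift} in $\R^m$ if for every $\alpha<1/2$ there are sets satisfying A4 for which every solution has $\limsup_{t\to\infty}t^{-\alpha}d(t)=\infty$.

(ii) An arc $(j,i)$ present at time $t$ is {\it peripheral} if both $i$ and $j$ have fewer than $N-1$ neighbors at that time.
\end{defn}

\begin{thm}\label{net}
Let $N\ge3$ and $m\ge3$.

(i) A constant network achieves suboptimal convergence for all sets satisfying A4 if and only if it has one of the following forms.
\begin{itemize}
\item[(a)] There are $\eta_1,\dots,\eta_N>0$ such that $\displaystyle a_{ij}=\frac{\eta_i(1+\eta_j)}{\sum_{k}(1+\eta_k)}$ for all $i\ne j$.
\item[(b)] The graph is a bidirectional star with center $i_0$, and $a_{i_0j}=1+a_{ji_0}$ for all $j\ne i_0$.
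\end{itemize}
These networks have $\beta\in L^2[0,\infty)$. Every other constant network has full drift.

(ii) A periodic network achieves suboptimal convergence for all sets satisfying A4 if and only if $\beta(t)\to0$. Otherwise it has full drift.

(iii) If peripheral arcs occur at arbitrarily late times, there are sets satisfying A4 for which $d(t)$ is unbounded along every solution. If one occurs in every interval of some fixed length, the network has full drift. In particular, this is so if no node ever has $N-1$ neighbors.
\end{thm}

With symmetric weights, (b) is impossible and (a) forces all $\eta_i$ to be equal. Only the complete graph with equal weights remains. For example, the undirected path with unit weights has full drift whenever $N,m\ge3$. Together with Theorem \ref{true}, this shows that the conjecture holds for given $N$ and $m$ if and only if $N=2$ or $m\le2$.

\begin{remark}
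The weights in \cite{sjh} may also depend on the state. Along a solution such weights are functions of time, and the constant $B$ in Theorem \ref{true} depends on the network only through $N,a_*,a^*,\tau_D,T$. So Theorem \ref{true} and the bound $o(\sqrt t)$ also hold for state-dependent weights.
\end{remark}

\section{Upper Bounds}

In this section we derive one differential inequality and deduce Theorems \ref{up} and \ref{true} from it. We need the following standard facts on averaging, proved in the Appendix for completeness. The use of an absolute probability vector $\pi(t)$ to weight a Lyapunov function is well known; see \cite{nl}.

\begin{lem}\label{avg}
There are $\mu,\omega,C_0>0$, depending only on $N,a_*,a^*,\tau_D,T$, with the following properties.

(i) There is a Lipschitz probability vector $\pi(t)$ with all $\pi_i(t)\ge\mu$ such that, whenever $\dot y=-Ly+u$ and $\varphi$ is convex and $C^1$,
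$$\frac d{dt}\sum_i\pi_i\varphi(y_i)\le\sum_i\pi_i\langle\nabla\varphi(y_i),u_i\rangle\quad\text{a.e.}$$
Equality holds for linear $\varphi$.

(ii) If $\dot y=-Ly+u$, then $\diam y(t)\le C_0e^{-\omega t}\diam y(0)+C_0\int_0^te^{-\omega(t-s)}|u(s)|\,ds$.

(iii) Let $K\neq0$ be a diagonal matrix with entries in $\{0,1\}$. If $\dot y=-(L+K)y+u$ and $y(0)=0$, then $|y(t)|\le C_0\int_0^te^{-\omega(t-s)}|u(s)|\,ds$.
\end{lem}

\subsection{Distance Function}

Translate so that $0\in X_*$, and use the notation of Lemma \ref{geo}. We compare $x(t)$ with the reference motion $\hat x(t)=M(t)p$, which satisfies $|\hat x|\le\Delta$. Put
$$\delta_i=x_i-\hat x_i,\qquad q_i=P_{X_i}(x_i)-p_i,\qquad u_i=q_i-\delta_i.$$
By (\ref{flow}) and (\ref{M}), $\dot\delta=-L\delta+u$. Define $\xi$ and $\rho$ by
$$\dot\xi=-\omega\xi+C_0|u|,\qquad \xi(0)=C_0\diam\delta(0),\qquad\rho=\xi+|u|.$$
Lemma \ref{avg}(ii) gives $\diam\delta\le\xi$. Hence $|\delta_i-q_j|\le\rho$ for all $i,j$, and since $q_j+p_j\in X_j$,
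\begin{equation}\label{inS}
\delta_i(t)\in S_{\rho(t)}.
\end{equation}
For a nonempty closed convex set $Y\subseteq X_*$, let
$$U_Y=\sum_i\pi_i|\delta_i|_Y^2+\kappa_0\xi^2,\qquad\kappa_0=\mu\omega/C_0^2.$$
Then
\begin{equation}\label{dU}
d(t)\le\Delta+\sqrt{U_Y(t)/\mu}.
\end{equation}

\begin{lem}\label{lyap}
There are $c_1,C_1>0$, depending only on the sets $X_i$ and on $N,a_*,a^*,\tau_D,T$, such that
$$\dot U_Y\le-c_1\rho^2+C_1\Delta^2\beta^2\quad\text{a.e.}$$
\end{lem}
\pf Let $\nu_i=\min_{j\ne i}M_{ij}\ge0$. Since $\sum_jp_j=0$,
$$\hat x_i-p_i=\sum_{j\ne i}M_{ij}(p_j-p_i)=-N\nu_ip_i+e_i,\qquad e_i=\sum_{j\ne i}(M_{ij}-\nu_i)(p_j-p_i).$$
Here $e_i\in V$ and $|e_i|\le2N\Delta\beta$. It follows that $P_{X_i}(x_i)-x_i=u_i+N\nu_ip_i-e_i$.

Take $y\in X_*$ and apply (\ref{vi}) at $x_i$ with the test point $y+p_i\in X_i$. Since $y\perp V$, and $\langle p_i,q_i\rangle\ge0$ by (\ref{half}), we get
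$$\langle u_i,q_i-y\rangle\le\langle e_i,q_i\rangle-N\nu_i\langle p_i,q_i\rangle\le|e_i|\,|P_V(q_i)|.$$
By Lemma \ref{geo}(ii) and $\langle p_j,q_j\rangle\ge0$,
$$|P_V(q_i)|\le C\max_j\langle p_j,q_j-q_i\rangle\le C\diam q\le C\rho.$$
Therefore
\begin{equation}\label{one}
\langle u_i,\delta_i-y\rangle\le-|u_i|^2+C\Delta\beta\rho\qquad\text{for all }y\in X_*.
\end{equation}
Use (\ref{one}) with $y=P_Y(\delta_i)$ in Lemma \ref{avg}(i), with $\varphi=|\cdot|_Y^2$. This gives
\begin{align*}
\dot U_Y&\le-2\mu|u|^2+C\Delta\beta\rho-2\kappa_0\omega\xi^2+2\kappa_0C_0\xi|u|\\
&\le-\mu|u|^2-\kappa_0\omega\xi^2+C\Delta\beta\rho,
\end{align*}
because $2\kappa_0C_0\xi|u|\le\kappa_0\omega\xi^2+\mu|u|^2$. Young's inequality applied to the last term finishes the proof. \eop

Define $r_0>0$ by $c_1r_0^2=C_1\Delta^2+1$. Since $\beta\le1$,
\begin{equation}\label{dec}
\dot U_Y\le-1\quad\text{a.e. on }\{t:\rho(t)>r_0\}.
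\end{equation}

\subsection{Proof of Theorem \ref{up}}

Integrating Lemma \ref{lyap} and using (\ref{dU}) gives $d(t)=O(1+\|\beta\|_{2,t})$.

With $Y=\{0\}$ the same lemma gives $|\delta(t)|=O(\sqrt t)$ as $t\to\infty$. By (\ref{inS}) and Lemma \ref{geo}(iii), $U_{X_*}(t)=o(t)$ along the times at which $\rho\le r_0$. At all other times $U_{X_*}$ decreases, by (\ref{dec}). Hence $U_{X_*}(t)=o(t)$ and $d(t)=o(\sqrt t)$.

Now suppose $\Delta\beta\in L^2[0,\infty)$. Lemma \ref{lyap} with $Y=\{0\}$ shows that $\delta$ is bounded and $\rho\in L^2$. So there are times $t_n\to\infty$ along which $\rho\to0$ and all $\delta_i$ tend to one point $y$. By (\ref{inS}), $y\in S_0=X_*$. We have $U_{\{y\}}(t_n)\to0$, and $\dot U_{\{y\}}$ is bounded above by an integrable function. Thus $U_{\{y\}}(t)\to0$, and (\ref{dU}) gives $\limsup d(t)\le\Delta$.

In particular $\delta_i\to y$ and $\xi\to0$. Also $\Delta\beta\to0$, as this function is Lipschitz and square integrable. Now (\ref{one}) gives $|u|^2\le o(1)(|u|+\xi)$, so $u\to0$. Hence $P_{X_i}(x_i)=p_i+\delta_i+u_i\to p_i+y$, and the mean of these limits is $y$. \eop

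\subsection{Proof of Theorem \ref{true}}

If $N=2$ or $\Delta=0$, Theorem \ref{up} applies. In the other cases we show that
$$B_0=\sup\{|y|_{X_*}:y\in S_{r_0}\}<\infty.$$
This suffices. By (\ref{inS}), $U_{X_*}\le B_0^2+\kappa_0r_0^2$ whenever $\rho\le r_0$. By (\ref{dec}), every solution then satisfies this bound from some time on, and (\ref{dU}) gives $B$.

If $X_*$ is bounded, Lemma \ref{geo}(iii) shows that $S_{r_0}$ is bounded. For polyhedra, use Hoffman's bound \cite{hoff}: the distance to a nonempty intersection of finitely many polyhedra is at most a constant times the largest distance to one of them. Applied to $X_*=\bigcap_i(X_i-p_i)$, it gives $B_0\le Cr_0$.

Finally, let $m\le2$ and $\Delta>0$, so that $\dim V^\perp\le1$. On $S_{r_0}$ we have $\langle p_j,-y\rangle\le\Delta r_0$ by (\ref{half}), so $P_V(y)$ is bounded there by Lemma \ref{geo}(ii). Suppose $y_n\in S_{r_0}$ and $|y_n|_{X_*}\to\infty$. Along a subsequence, $y_n=s_ne+O(1)$ with a unit vector $e\in V^\perp$ and $s_n\to\infty$. Lemma \ref{geo}(iii) gives $s_ne\in X_*$, a contradiction. \eop

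\section{Lower Bounds}

In this section we prove Theorems \ref{low} and \ref{net}. It is enough to treat $m=3$ in Theorem \ref{low}(i) and $m=4$ in (ii). Higher dimensions follow by replacing $X_i$ with $X_i\times\{0\}$, which decouples the extra coordinates.

Points are written $(v,w,z)$ in $\R^3$ and $(v,w,z,\zeta)$ in $\R^4$. The optimal set will be the nonnegative $v$-axis. The idea is as follows. Agents 2 and 3 hold sets at heights $z=-1$ and $z=1$, so the optimal height is $0$. Because of the bias, agent 1 is pulled away from this height. The boundary of $X_1$ turns the pull into a weak force in the direction $w$, across the optimal ray. Only $X_2$ resists. In resisting, it also pushes the agents along the ray, to where its own boundary is flatter and its resistance is weaker.

Coordinates of $x_i$ carry the index $i$, and those of $P_{X_i}(x_i)$ also carry a tilde. We write
$$n_i=P_{X_i}(x_i)-x_i,$$
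with coordinates $n_i^v,n_i^w$, and so on. Let $b\in\R^N$ have entries $b_2=-1$, $b_3=1$ and $b_i=0$ otherwise, and put
$$D(t)=M_{12}(t)-M_{13}(t)=-(M(t)b)_1.$$
The bias is the maximum of the fewer than $N^3$ functions obtained from $D$ by relabeling the agents.

\subsection{A Flat Valley}

For $\ell>1$ define
$$\gamma_\ell(v,w)=(|v|^\ell+|w|^\ell)^{1/\ell}-v.$$
This function is convex and nonnegative, and it vanishes exactly on the ray $\{v\ge0,\ w=0\}$. It is the gap between a norm cone and a tangent plane, a familiar example of the failure of error bounds. Away from the origin it is $C^1$, with $|\nabla\gamma_\ell|\le3$. Setting $s=|w|/(|v|^\ell+|w|^\ell)^{1/\ell}$, we have
\begin{equation}\label{grad}
|\partial_w\gamma_\ell|=s^{\ell-1},\qquad
-\partial_v\gamma_\ell\ge\begin{cases}(1-1/\ell)\,s^\ell,&v>0,\\ 1,&v\le0.\end{cases}
\end{equation}
Indeed, for $v>0$ we have $-\partial_v\gamma_\ell=1-(1-s^\ell)^{1-1/\ell}$, and Bernoulli's inequality applies.

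Let $\psi:[0,\infty)\to[0,\infty)$ be convex and $C^1$, with $\psi(0)=\psi'(0)=0$ and $\psi'>0$ on $(0,\infty)$. Then $g=\psi\circ\gamma_\ell$ is a convex $C^1$ function on $\R^2$ that vanishes exactly on the same ray. Both of our examples have the following two properties.

\medskip
\noindent{\bf P1} $X_*$ is the nonnegative $v$-axis, and $\Delta=1$.

\noindent{\bf P2} $n_i^v=n_i^w=0$ for $i\ge3$; $n_1^v=0$ and $n_1^w\ge0$; and $(n_2^v,n_2^w)=-\lambda_2\nabla g(\tilde v_2,\tilde w_2)$ with $0\le\lambda_2\le|n_2|$.
\medskip

Below, $\nabla g$ is always evaluated at $(\tilde v_2,\tilde w_2)$. By P1, at any time when $d\le R$ with $R\ge1$,
\begin{equation}\label{box}
|n_i|=|x_i|_{X_i}\le R+1\le2R,\qquad |P_{X_i}(x_i)|_{X_*}\le3R.
\end{equation}
The next lemma says that a solution which stays close to the ray can absorb only a small total impulse
$$J(t)=\int_0^t\big(n_1^w+\lambda_2|\nabla g|\big)\,ds.$$

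\begin{lem}\label{valley}
Let $E:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded, and let $\kappa\in(0,1)$. One can choose $\ell$ and $\psi$, depending only on $E$ and $\kappa$, with the following property. For any sets satisfying P1 and P2, every solution with $d(t)=O(E(t))$ has $J(t)=O(E(t)^{1+2\kappa})$ as $t\to\infty$.
\end{lem}
\pf Take $\ell=1+3/\kappa$. Choose increasing times $T_k$ such that $E(t)>k+1$ for $t>T_k$. Let $\psi'(1/k)=1/(k+T_k)$ for $k\ge1$. Extend $\psi'$ linearly between these points, constantly beyond $1$, and by $\psi'(0)=0$. If $k\le E(t)\le k+1$, then $t\le T_k$. Hence
\begin{equation}\label{psi}
\psi'(1/E(t))\le1/t\qquad\text{for large }t.
\end{equation}

Fix a large $t$. We have $d\le R$ on $[0,t]$, where $R=CE(t)\ge1$. By (\ref{box}) and Lemma \ref{avg}(ii), $\diam x\le CR$ on $[0,t]$. Put $\tau=E(t)^{-\kappa}\le1$. Call a time in $[0,t]$ {\it flat} if $|\tilde w_2|\le\tau\tilde v_2$, and {\it steep} otherwise.

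\noindent{\it Step 1: flat times.} Bernoulli's inequality gives
$$\gamma_\ell(\tilde v_2,\tilde w_2)\le|\tilde w_2|\tau^{\ell-1}\le3RE(t)^{-3}\le1/E(t).$$
By (\ref{box}) and (\ref{psi}), $\lambda_2|\nabla g|\le6R/t$. So the flat times contribute at most $6R$ to $\int_0^t\lambda_2|\nabla g|$.

\noindent{\it Step 2: steep times.} Either $\tilde v_2\le0$, or the quantity $s$ in (\ref{grad}) is at least $\tau/2$. Since $\ell\ge2$, both cases give $-\partial_v\gamma_\ell\ge\frac\tau4|\partial_w\gamma_\ell|$. Hence
\begin{equation}\label{steep}
\lambda_2|\nabla g|\le5n_2^v/\tau.
\end{equation}
Let $\bar v=\sum_i\pi_iv_i$. By Lemma \ref{avg}(i) and P2, $\dot{\bar v}=\pi_2n_2^v$, which is nonnegative at all times. We have $\bar v(0)\ge-R$. At a steep time, $v_2\le\tilde v_2\le3R/\tau$, so $\bar v\le CR/\tau$. The integral of $n_2^v$ up to the supremum of the steep times is therefore at most $CR/\tau$. By (\ref{steep}), the steep times contribute at most $CR/\tau^2$.

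\noindent{\it Step 3.} The average $\bar w=\sum_i\pi_iw_i$ satisfies $|\bar w|\le R$ and $\dot{\bar w}=\pi_1n_1^w+\pi_2n_2^w$. Thus
$$\mu\int_0^tn_1^w\le2R+\int_0^t\lambda_2|\nabla g|.$$
Altogether $J(t)\le CR/\tau^2\le CE(t)^{1+2\kappa}$. \eop

It remains to choose $X_1$ so that the bias forces a larger impulse than Lemma \ref{valley} allows.

\subsection{Three Dimensions: Proof of Theorem \ref{low}(i)}

Write $\Lambda=\Lambda_\varepsilon$. After relabeling the agents, there are times $t_k\to\infty$ such that the set $\{s\le t_k:D(s)\ge\varepsilon\}$ has measure at least $\Lambda(t_k)/N^3$. Choose $\kappa\in(0,1)$ with $\alpha(2+3\kappa)<1$, and take $g$ from Lemma \ref{valley} with $E=\Lambda^\alpha$. With the increasing concave function
$$h(w)=\frac\varepsilon3\big(1-(1+w)^{-\kappa}\big),\qquad w\ge0,$$
define the closed convex sets
\begin{equation}\label{sets3}
\begin{aligned}
X_1&=\{w\ge0,\ -h(w)\le z\le0\},\\
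X_2&=\{z\le-1-g(v,w)\},\\
X_i&=\{z=b_i\},\qquad i\ge3.
\end{aligned}
\end{equation}
The projections of the origin are $(0,0,b_i)$. They sum to zero, so $0\in X_*$, and Lemma \ref{geo}(i) gives P1. The set $X_1$ is mapped into itself by translations in $v$ and by positive translations in $w$. So (\ref{vi}) gives $n_1^v=0$ and $n_1^w\ge0$. The inward normal $n_2$ equals $\lambda_2(-\nabla g,-1)$ with $\lambda_2\ge0$. This proves P2.

The heights obey $\dot z=-(L+I)z+\tilde z$, and $\tilde z_i\le b_i$ for all $i$. The transition matrix of this linear system is $e^{-(t-s)}$ times a stochastic matrix. Comparison with (\ref{M}) gives
$$z_1(t)\le-D(t)+Ce^{-t}.$$
Since $\tilde z_1\ge-\varepsilon/3$, we get $n_1^z\ge\varepsilon/3$ at all sufficiently late times with $D\ge\varepsilon$.

For $s>0$, the point $\big(\tilde v_1,\ \tilde w_1+s,\ \tilde z_1+h(\tilde w_1)-h(\tilde w_1+s)\big)$ lies in $X_1$. Inserting it in (\ref{vi}) and letting $s\to0$ gives
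\begin{equation}\label{push}
n_1^w\ge h'(\tilde w_1)\,n_1^z.
\end{equation}

Suppose some solution has $d(t)=O(E(t))$. By (\ref{box}), $\tilde w_1\le CE(t_k)$ on $[0,t_k]$ for large $k$, so $h'(\tilde w_1)\ge cE(t_k)^{-1-\kappa}$ there. Then (\ref{push}) and Lemma \ref{valley} give
$$c\,\Lambda(t_k)E(t_k)^{-1-\kappa}\le J(t_k)\le CE(t_k)^{1+2\kappa}$$
for large $k$. That is, $\Lambda(t_k)\le C\Lambda(t_k)^{\alpha(2+3\kappa)}$, which contradicts $\Lambda(t_k)\to\infty$. \eop

\begin{remark}
If $\Lambda_\varepsilon(t)\ge ct$ for large $t$, then $\psi(s)=s^k$ satisfies (\ref{psi}) for a large integer $k$. With $\kappa$ rational, the sets (\ref{sets3}) are then semialgebraic.
\end{remark}

\subsection{Four Dimensions: Proof of Theorem \ref{low}(ii)}

The estimate above uses only the times when the bias exceeds a fixed threshold. A fourth coordinate lets us remove the threshold.

After relabeling, there are times $t_k\to\infty$ with $\|D\|_{r,t_k}\ge\|\beta\|_{r,t_k}/N^3$. Choose $\kappa\in(0,1)$ with $\theta(r+2\kappa)<r$, and take $g$ from Lemma \ref{valley} with $E(t)=\|\beta\|_{r,t}^\theta$. Put $G(w,z)=|z|+\gamma_{r-1}(w,z)$ and
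$$X_1=\{\zeta\ge G(w,z)\},\qquad X_2=\{z=-1,\ \zeta\ge g(v,w)\},\qquad X_i=\{z=b_i,\ \zeta=0\}\quad(i\ge3).$$
The projections of the origin are $(0,0,b_i,0)$, and P1 and P2 follow as before, with $\lambda_2=n_2^\zeta$. Moreover
$$n_1=\lambda_1(0,-G_w,-G_z,1),$$
where $\lambda_1\ge0$ and $(G_w,G_z)$ is a subgradient of $G$ at $(\tilde w_1,\tilde z_1)$. In particular $|n_1^z|\le2\lambda_1$.

Any two solutions $x,x'$ stay a bounded distance apart. Indeed, $\sum_i\pi_i|x_i-x_i'|^2$ is nonincreasing, by Lemma \ref{avg}(i) and the nonexpansiveness of the projectors. So it suffices to consider $x(0)=0$. Suppose that $d(t)=O(E(t))$. Fix a large $t$, and let $d\le R=CE(t)$ on $[0,t]$.

\noindent{\it Step 1: the bias forces large multipliers.} We have
$$\dot\zeta=-(L+K)\zeta+(\lambda_1,\lambda_2,0,\dots,0)^T,\qquad K=\operatorname{diag}(0,0,1,\dots,1).$$
Lemma \ref{avg}(iii) and Young's convolution inequality give $\|\zeta_1\|_{r,t}\le C(\|\lambda_1\|_{r,t}+\|\lambda_2\|_{r,t})$. Since $G\ge|z|$,
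$$|\tilde z_1|\le\tilde\zeta_1=\zeta_1+\lambda_1,\qquad|z_1|\le|\tilde z_1|+2\lambda_1.$$
The vector $y=z-Mb$ solves $\dot y=-(L+I)y+(\tilde z_1,0,\dots,0)^T$ with $y(0)=-b$. Its first entry is $z_1+D$, so $\|z_1+D\|_{r,t}\le1+\|\tilde z_1\|_{r,t}$. Combining these bounds,
\begin{equation}\label{Dlam}
\|D\|_{r,t}\le C\big(1+\|\lambda_1\|_{r,t}+\|\lambda_2\|_{r,t}\big).
\end{equation}

\noindent{\it Step 2: large multipliers force a large impulse.} We also have $\dot\zeta=-(L+I)\zeta+\tilde\zeta$ with $\tilde\zeta\ge0$, so all $\zeta_i\ge0$. If $\lambda_1>0$, the projection of $x_1$ lies on the graph of $G$, and so $\lambda_1\le\tilde\zeta_1=G(\tilde w_1,\tilde z_1)$. In particular $(\tilde w_1,\tilde z_1)\ne0$, and (\ref{grad}) applies to $\gamma_{r-1}$ at this point.

If $\tilde w_1\le0$, it gives $n_1^w\ge\lambda_1$. If $\tilde w_1>0$, then $G(\tilde w_1,\tilde z_1)\le2|\tilde z_1|$. The quantity $s$ in (\ref{grad}) is then at least $\lambda_1/(12R)$, so $n_1^w\ge c\lambda_1(\lambda_1/R)^{r-1}$. Since $\lambda_1\le2R$, in both cases
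$$\lambda_1^r\le CR^{r-1}n_1^w.$$
Similarly, if $\lambda_2>0$, then $\lambda_2\le g(\tilde v_2,\tilde w_2)\le3R|\nabla g|$. The last inequality holds by (\ref{box}), because $g$ is convex and vanishes on the ray. With $\lambda_2\le2R$ this yields
$$\lambda_2^r\le CR^{r-1}\lambda_2|\nabla g|.$$

Now (\ref{Dlam}) and Lemma \ref{valley} give
$$\|D\|_{r,t}^r\le C\big(1+R^{r-1}J(t)\big)\le CE(t)^{r+2\kappa}=C\|\beta\|_{r,t}^{\theta(r+2\kappa)}.$$
This fails at $t=t_k$ for large $k$. \eop

\subsection{Biased Networks: Proof of Theorem \ref{net}}

We use two lemmas about equation (\ref{M}), whose proofs are in the Appendix.

\begin{lem}\label{fixed}
For a constant network with $N\ge3$, each row of $(I+L)^{-1}$ has equal off-diagonal entries if and only if the network has form (a) or (b) of Theorem \ref{net}.
\end{lem}

\begin{lem}\label{periph}
There is $\varepsilon>0$ such that $\max_{t\in\mathcal I}\beta(t)\ge2\varepsilon$ for every interval $\mathcal I$ of length $\tau_D$ in whose interior the graph is constant and has a peripheral arc.
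\end{lem}

Let $\Phi(t,s)$ be the transition matrix of $\dot y=-Ly$. For a periodic network, extended periodically to $t<0$, the matrix $M(t)$ differs by $O(e^{-t})$ from the periodic solution $\int_{-\infty}^te^{-(t-s)}\Phi(t,s)\,ds$. So $\beta=\beta_{\rm per}+O(e^{-t})$, with $\beta_{\rm per}$ continuous and periodic. If $\beta_{\rm per}\equiv0$, then $\beta\in L^2$ and Theorem \ref{up} applies. Otherwise $\Lambda_\varepsilon(t)\ge ct$ for some $\varepsilon>0$ and all large $t$, and Theorem \ref{low}(i) gives full drift. This proves (ii).

For a constant network the periodic solution is $(I+L)^{-1}$, so (i) follows from Lemma \ref{fixed}.

For (iii), use A1, Lemma \ref{periph} and the Lipschitz continuity of $\beta$. Within distance $\tau_D$ of any time with a peripheral arc, there is an interval of fixed positive length on which $\beta\ge\varepsilon$. Thus $\Lambda_\varepsilon(t)\to\infty$ under the first hypothesis, and $\Lambda_\varepsilon(t)\ge ct$ for large $t$ under the second. Theorem \ref{low}(i) applies in both cases. If no node ever has $N-1$ neighbors, then every arc is peripheral, and A3 provides an arc in each interval of length $T$. \eop

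\section{Conclusions}

For the least-squares objective, the suboptimal convergence conjectured in \cite{sjh} holds for two agents and in dimension at most two, and fails for all larger sizes. The worst-case growth exponent of the distance to the optimal set is $1/2$, and it is never attained. Constant and periodic networks obey a dichotomy when $N,m\ge3$: they either solve every solvable least-squares problem, through the mean of the projections, or have full drift.

For aperiodic networks two ranges remain undecided. In dimension three, these are the networks whose bias tends to zero but is not square integrable. In higher dimensions, they are those whose bias lies in every $L^r$, $r>2$, but not in $L^2$. Our lower bounds hold along a sequence of times, which is what the conjecture concerns. We have not proved them for all large times.

\section*{Appendix}

\noindent{\bf A.1\; Proof of Lemma \ref{avg}}

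The matrices $\Phi(t,s)$ are stochastic, with diagonal entries at least $e^{-Na^*(t-s)}$. Put $T_0=T+2\tau_D$. By A1 and A3, the arcs present for at least $\tau_D$ time units in $[s,s+T_0]$ form a strongly connected digraph. For each such arc $(j,i)$,
$$\Phi_{ij}(s+T_0,s)\ge a_*\tau_De^{-Na^*T_0}.$$
Multiplying $N-1$ of these matrices shows that all entries of $\Phi(t,s)$ are at least some $\mu>0$ when $t-s\ge\hat T=(N-1)T_0$. Such a matrix contracts diameters by the factor $1-\mu$. Variation of constants gives (ii).

Let $\pi(t)^T$ be a locally uniform subsequential limit of $\mathbf 1^T\Phi(k,t)/N$ as $k\to\infty$. Then $\pi_i\ge\mu$ and $\dot\pi^T=\pi^TL$. Part (i) follows from $\langle\nabla\varphi(y_i),y_j-y_i\rangle\le\varphi(y_j)-\varphi(y_i)$.

Let $\Psi$ be the transition matrix of $\dot y=-(L+K)y$. Entrywise, $\Psi(t,s)\ge e^{-(t-s)}\Phi(t,s)\ge0$. For $t=s+\hat T+1$,
$$\mathbf 1-\Psi(t,s)\mathbf 1=\int_s^t\Psi(t,s')K\mathbf 1\,ds'\ge\mu e^{-\hat T-1}\mathbf 1.$$
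So the row sums of $\Psi$ decay exponentially, which gives (iii). \eop

\noindent{\bf A.2\; Proof of Lemma \ref{fixed}}

A matrix with unit row sums has equal off-diagonal entries in each row exactly when it has the form $Q=\operatorname{diag}(s)+\frac1N(\mathbf 1-s)\mathbf 1^T$ with $s\in\R^N$. The product $(I+L)Q$ has unit row sums, and its $(i,j)$ entry for $j\ne i$ is
$$\frac1N\Big(1-(1+L_{ii})s_i+\sum_{k\ne i}a_{ik}s_k\Big)-a_{ij}s_j.$$
Hence $Q=(I+L)^{-1}$ if and only if there are numbers $\chi_i$ with
\begin{equation}\label{alg}
a_{ij}s_j=\chi_i\quad(j\ne i),\qquad(1+L_{ii})s_i=1-\chi_i.
\end{equation}
Suppose (\ref{alg}) holds. At most one $s_j$ vanishes, since otherwise $Q$ has two equal rows.

Suppose no $s_j$ vanishes. Every node has a neighbor, so $\chi_i\ne0$, and each $s_j$ with $j\ne i$ has the sign of $\chi_i$. As $N\ge3$, all $s_j$ and $\chi_i$ have the same sign, and the second equation in (\ref{alg}) shows that it is positive. Put $\Sigma=\sum_k1/s_k$. Then $L_{ii}=\chi_i(\Sigma-1/s_i)$, and the second equation becomes $\chi_i\Sigma=1/s_i-1$. This is form (a), with $\eta_i=1/s_i-1>0$.

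Suppose $s_{i_0}=0$. For $i\ne i_0$ we get $\chi_i=0$, so $i_0$ is the only neighbor of $i$ and $s_i=1/(1+a_{ii_0})$. Also $\chi_{i_0}=1$, so $a_{i_0j}=1/s_j=1+a_{ji_0}$. This is form (b).

Conversely, in each of the two forms the values of $s$ and $\chi$ just found satisfy (\ref{alg}). \eop

\noindent{\bf A.3\; Proof of Lemma \ref{periph}}

Let $(j,i)$ be peripheral. Choose $k\ne i$ that is not a neighbor of $i$, and $l\ne j$ that is not a neighbor of $j$. Put $f=M_{jj}-M_{jl}$. Two off-diagonal entries in the same row of $M$ differ by at most $\beta$, so (\ref{M}) gives, on $\mathcal I$,
\begin{align}
\frac d{dt}(M_{ij}-M_{ik})&=a_{ij}f+O(\beta),\label{p1}\\
\dot f&=1-(1+L_{jj})f+O(\beta).\label{p2}
\end{align}
Let $\bar\beta\le1$ and $\bar f\le1$ be the maxima of $\beta$ and $|f|$ on $\mathcal I$. Since $f$ is Lipschitz, there is a subinterval of length $c\bar f$ on which $f$ has constant sign and $|f|\ge\bar f/2$. Integrating (\ref{p1}) over it gives $\bar f^2\le C\bar\beta$. Integrating (\ref{p2}) over $\mathcal I$ then gives
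$$\tau_D\le C(\bar f+\bar\beta)\le C\sqrt{\bar\beta}.$$
The constants depend only on $N,a_*,a^*,\tau_D$, and the lemma follows. \eop

\end{document}
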